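\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}

\newcommand{\R}{{\mathbb R}}
\newcommand{\lone}{{\ell^1}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\LL}{{\cal L}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Vmar}{V_{\rm mar}}
\newcommand{\Vinc}{V_{\rm inc}}
\newcommand{\Vtied}{V_{\rm tied}}
\newcommand{\Vaux}{V_{\rm aux}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{Sharp VC Dimension Bounds for Classification\\ with a Single Learned Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We measure how many labels can be fitted by a linear classifier applied to a positive $\lone$ sparse code in one learned dictionary, with real weights. For $M$ atoms in dimension $d$ and codes with at most $s$ non-zero coefficients, the VC dimension is $(1+o(1))\,dM\log_2\binom{M}{s}$ when $s\to\infty$ and $s=o(\min(d,M))$. Each entry of the dictionary thus holds as many bits as the support of a code. The lower bound is attained with a constant margin. If $s^3\log M=o(d)$, it is also attained, without a margin guarantee, by dictionaries whose coherence satisfies $s\mu<1/2$. A homotopy thresholding network with $N$ layers has VC dimension $(1+o(1))\,dMN\log_2M$ when $N\to\infty$, $N=o(d)$ and $\log N=o(\log M)$. An auxiliary matrix doubles this value if moreover $d=o(M)$.
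\end{abstract}

\section{Introduction}

A deep network learns many matrices, whose joint effect is difficult to describe. \citet{zarka} showed that a single matrix can go a long way. They compute a positive $\lone$ code of scattering coefficients in one learned dictionary $D$, and obtain a better ImageNet accuracy than AlexNet. The code is approximated by $N$ layers of homotopy thresholding, which they analyze when the sparsity $s$ and the coherence $\mu$ satisfy $s\mu<1/2$. The accuracy increases further when an auxiliary matrix $W$ is learned.

How much can one dictionary learn? A dictionary of $M$ atoms in $\R^d$ has the $dM$ weights of one ReLU layer, and its code solves a convex problem. One may therefore expect the capacity of one layer, which is $O(dM\log M)$. We prove that the sparsity acts as a depth. With real weights and a linear classifier, the VC dimension is
\begin{equation}
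\label{law}
(1+o(1))\;dM\,\log_2\binom{M}{s}
\qquad\mbox{if } s\to\infty \mbox{ and } s=o(\min(d,M)).
\end{equation}
The upper bound limits what any training algorithm can fit with this model. The lower bound shows that the reduction to one dictionary does not make the model statistically shallow.

The generalization of dictionary learning was first studied for reconstruction, where about $dM$ examples suffice up to logarithmic factors \citep{vainsencher,gribonval}. For the task-driven model of \citet{mairal}, bounds of the same order were proved by \citet{mehta} and \citet{sulam}. They require a Lipschitz loss, an incoherence or restricted isometry property, and a gap condition on the codes. We know of no earlier determination of the VC dimension of this model, even up to constants. Related problems arise when tuning convex programs from data. \citet{balcan} find the order of the pseudo-dimension for the two penalties of an elastic net. For an $n\times k$ matrix learned inside a linear program, \citet{sakaue} obtain the bounds $\Omega(nk)$ and $\widetilde O(nk^2)$. The closest result is about deep ReLU networks with $P$ weights and $N$ layers, whose largest VC dimension is between $\Omega(PN\log(P/N))$ and $O(PN\log P)$ \citep{bhlm}.

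Our upper bounds follow the standard count of polynomial sign patterns \citep{goldberg,bmm}. The main work is in the lower bounds. As in \citet{bmm} and \citet{bhlm}, we store labels in the binary digits of weights. We place a deep computation in one convex problem by separating the scales of its stages. This weak feedback idea appears in \citet{xie}, and \citet{scellier} use it to approximate ReLU networks with resistive circuits. Block dictionaries are related to deep networks in \citet{murdock}. A simulation that spends one active atom per active neuron is too wasteful to reach (\ref{law}). The new ingredient is a competition in which one active atom, chosen among $B$, extracts about $\log_2B$ digits and transmits the remaining ones through its coefficient. It works however small the positive correlations between these atoms are. We obtain the following results, with real weights and linear classifiers.

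\begin{itemize}
\item The law (\ref{law}), including its leading constant. It is unchanged if a constant margin is imposed. When $s^3\log M=o(d)$, it is also unchanged if $s\mu<1/2$ is imposed instead. Imposing both lowers the capacity to $O(dM\log s)$.
\item The law $(1+o(1))\,dMN\log_2M$ for homotopy networks with $W=D$, if $N\to\infty$, $N=o(d)$ and $\log N=o(\log M)$. A free matrix $W$ doubles it if $d=o(M)$.
\item A lower bound on depth. In the regime of (\ref{law}) with $\log s=o(\log M)$, a homotopy network with the same $d$ and $M$ needs $(1/2-o(1))\,s$ layers in the worst case to reproduce the decisions of an exact code, even if all its weights are retrained.
\end{itemize}

Section \ref{secdef} defines the classifiers and their capacity. Section \ref{secdict} constructs the dictionaries and gives the capacity of exact codes. Section \ref{secistc} treats homotopy networks.

\section{Sparse Coding Classifiers}
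\label{secdef}

A dictionary is a $d\times M$ matrix $D$ whose columns $D_m$, called atoms, have unit Euclidean norm. Its coherence is $\mu(D)=\max_{m\ne m'}|D_m^tD_{m'}|$. For $\la_*>0$, the positive $\lone$ code $\alpha^1$ of $\beta\in\R^d$ minimizes
\begin{equation}
\label{lasso}
\LL(\alpha)=\frac12\|D\alpha-\beta\|^2+\la_*\|\alpha\|_1\quad\mbox{over }\alpha\ge0 .
\end{equation}
A linear classifier outputs the sign of $c^t\alpha^1-\tau$. In a sparse scattering network, $\beta$ is the vector of reduced scattering coefficients at one spatial position. We consider a single position, and we let $\beta$ be arbitrary.

\begin{definition}
A finite set $X\subset\R^d$ is shattered by $s$-sparse codes if, for each labeling $Y:X\to\{-1,1\}$, there are $D,\la_*,c,\tau$ with the following property. For all $\beta\in X$, the minimizer $\alpha^1$ of (\ref{lasso}) is unique, has at most $s$ non-zero coefficients, and satisfies $Y(\beta)(c^t\alpha^1-\tau)>0$. The shattering has margin $\eta$ if $X$ consists of unit vectors and if we can always take $\|c\|\le1$ and $Y(\beta)(c^t\alpha^1-\tau)\ge\eta$.
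\end{definition}

We denote by $V=V(d,M,s)$ the largest size of a shattered set. We write $\Vmar$ if a margin $1/2$ is required, and $\Vinc$ if all the dictionaries must satisfy $s\mu(D)<1/2$. A unique minimizer has linearly independent active atoms, so $s=\min(d,M)$ imposes no sparsity constraint.

The number $V$ is the VC dimension of classifiers that are defined only where their code is unique and $s$-sparse. It has the usual meaning for such partial classifiers. Learning them to a small error $\varepsilon$ with constant confidence, for every realizable distribution, takes $\Theta(V/\varepsilon)$ examples \citep{alon}.

The generalized Iterative Soft Thresholding Continuation (ISTC) network of \citet{zarka} extends the algorithms of \citet{jiao} and \citet{alista}. With $\rho(a)=\max(a,0)$ and $\alpha_0=0$, it computes
\begin{equation}
\label{istc}
\alpha_n=\rho\big(\alpha_{n-1}+W^t(\beta-D\alpha_{n-1})-\la_n\big)\quad\mbox{for }1\le n\le N,
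\end{equation}
where $W_m^tD_m=1$ and the thresholds $\la_n>0$ decrease geometrically. Shattering is defined with the inequalities $Y(\beta)(c^t\alpha_N-\tau)>0$, without any sparsity condition. We denote the VC dimension by $\Vtied(d,M,N)$ if $W=D$, and by $\Vaux(d,M,N)$ if $W$ is learned.

\section{Capacity of a Single Dictionary}
\label{secdict}

We first show that one sparse code can carry out a deep computation with one active atom per stage. Section \ref{seccap} derives the capacity from this construction.

\subsection{Deep Cascades in One Dictionary}
\label{seccasc}

\paragraph{Priority cascades}
A cascade has $J$ stages $I_1,\dots,I_J$, which are disjoint finite sets of integers called units. Signals belong to Euclidean spaces $F_1,\dots,F_{J+1}$, with $F_{J+1}=\R$. A unit $m\in I_j$ has a reading vector $A_m\in F_j$, a writing vector $B_m\in F_{j+1}$ and a threshold $\theta_m\in\R$. An input is a list $z=(z_1,\dots,z_{J+1})$ with $z_j\in F_j$. Starting from $x_0=0$, stage $j$ computes
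\[
g_m=A_m^t(z_j+x_{j-1})-\theta_m~~\mbox{for }m\in I_j,\qquad x_j=\sum_{m\in I_j}y_mB_m .
\]
The output is $z_{J+1}+x_J$. In a \emph{ReLU cascade}, $y_m=\rho(g_m)$. In a \emph{priority cascade}, the winner of stage $j$ is $m_j=\max\{m\in I_j:g_m>0\}$, which is assumed to exist. We then set $y_{m_j}=g_{m_j}$, and $y_m=0$ for the other units.

\paragraph{Dictionary of a cascade}
We work in the orthogonal sum of $F_1,\dots,F_{J+1}$, of $J$ lines with unit vectors $e_1,\dots,e_J$, and of $J$ further spaces $E_1,\dots,E_J$. Choose $0<\nu<1$ and unit vectors $v_m\in E_j$ for $m\in I_j$, such that
\begin{equation}
\label{gamma}
\Gamma_{m,m'}=\nu^2+(1-\nu^2)\,v_m^tv_{m'}>0\quad\mbox{for all }m,m'\in I_j .
\end{equation}
The simplest choice is a line $E_j$ on which all $v_m$ are equal. Given positive numbers $\la_j$, $p_m$ and a small $\ep>0$, the atom of $m\in I_j$ and the vector representing $z$ are
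\begin{align}
D_m&=\nu\Big(1-\frac{\ep^{2j}p_m\theta_m}{\la_j}\Big)e_j+\ep\,p_mA_m-\frac{\ep}{p_m}B_m+r_mv_m ,\label{atom}\\
\beta(z)&=\sum_{j=1}^J\frac{\la_j}{\nu}\,e_j+\sum_{j=1}^{J+1}\ep^{2j-1}z_j .\label{input}
\end{align}
The factor $r_m>0$ gives $D_m$ a unit norm, and it tends to $\sqrt{1-\nu^2}$ as $\ep\to0$. Let $f$ be the unit vector $1\in F_{J+1}$.

\begin{proposition}
\label{propcode}
Consider a priority cascade and an input $z$. Set $\la_j=\la_*$ and $p_m=R^m$. For each sufficiently large $R$, and then for all sufficiently small $\ep$, the code $\alpha^1$ of $\beta(z)$ is unique and its support is $\{m_1,\dots,m_J\}$. Moreover
\begin{equation}
\label{readout}
\lim_{\ep\to0}\ \ep^{-2J-1}f^t\big(\beta(z)-D\alpha^1\big)=z_{J+1}+x_J .
\end{equation}
\end{proposition}

The proof is given in Appendix \ref{appcode}. The powers of $\ep$ make the influence of a stage on earlier stages negligible. Within a stage, the positive correlations (\ref{gamma}) are inhibitory. The priorities $R^m$ make the coefficient of the winner large enough to turn off all other atoms of its stage.

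\paragraph{Extraction of digits}
Fix positive integers $d_0,M_0,b$ and $J\ge2$, and let $K=(J-1)b+1$. We define one input for each triple $(l,i,k)$ with $1\le l\le M_0$, $1\le i\le d_0$ and $1\le k\le K$. Given labels for these triples, let $a_l(i)\in(0,1)$ have $K+1$ binary digits. Its $k$-th digit is $1$ exactly when $(l,i,k)$ has the label $+1$, and its last digit is $1$.

The first stage retrieves $a_l(i)$. We take $I_1=\{1,\dots,M_0\}$, $F_1=\R^{d_0}\times\R^2$ and
\begin{equation}
\label{memory}
A_m=(a_m,2m,-1),\quad\theta_m=m^2,\quad B_m=1,\quad z_1=(\one_i,l,l^2),
\end{equation}
where $\one_i$ is the $i$-th canonical vector. Then $g_m=a_m(i)-(m-l)^2$ is positive only for $m=l$, so $x_1=a_l(i)$.

Each stage $2\le j\le J$ shifts the digits. It has $F_j=\R$ and $2^{b+1}-1$ units, indexed by pairs of integers $(w,q)$ and ordered by increasing thresholds:
\begin{equation}
\label{shift}
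A_{w,q}=1,\quad\theta_{w,q}=w+q\,2^{-w},\quad B_{w,q}=2^w\qquad\mbox{for }0\le w\le b,~0\le q<2^w .
\end{equation}
Suppose that $z_j=w\in\{0,\dots,b\}$, that $x_{j-1}=x\in(0,1)$, and that $2^wx$ is not an integer. The winner is $(w,\lfloor2^wx\rfloor)$, so $x_j$ is the fractional part $\{2^wx\}$.

We choose $z_2,\dots,z_J\in\{0,\dots,b\}$ with sum $k-1$, and $z_{J+1}=-1/2$. The last digit of $a_l(i)$ ensures that no shift produces an integer or the value $1/2$. The output $\{2^{k-1}a_l(i)\}-1/2$ is therefore non-zero, and its sign is the label of $(l,i,k)$.

There are finitely many inputs and labelings, so we can use the same $R$ and $\ep$ for all of them. The vectors $\beta(z)$ do not depend on the labels, and $f^t\beta(z)$ is constant. By (\ref{readout}), each label is the sign of an affine function of $D\alpha^1$, and hence of $\alpha^1$. We have thus shattered $d_0M_0K$ points by $J$-sparse codes, with
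\begin{equation}
\label{count}
d=d_0+2+2J+\sum_{j=1}^J\dim E_j\quad\mbox{and}\quad M=M_0+(J-1)(2^{b+1}-1).
\end{equation}

\subsection{Capacity of Sparse Codes}
\label{seccap}

Almost all atoms and dimensions in (\ref{count}) can be devoted to storage. The next theorem shows that this construction is asymptotically optimal. In this section $3\le s\le\min(d,M)$, and we write $\Phi(a)=a+\log_2(2a)$.

\begin{theorem}
\label{thmain}
The capacity of $s$-sparse codes satisfies
\begin{equation}
\label{upper}
\Vmar\le V\le\big((d+1)M+2\big)\;\Phi\Big(s\log_2\frac{eM}{s}+\log_2\big(4e(M+2)(2s+1)\big)\Big).
\end{equation}
If $3s<d$, then for any integer $b\ge1$ with $s\,2^{b+1}<M$,
\begin{equation}
\label{lower}
\Vmar\ge(d-3s)\,(M-s\,2^{b+1})\,(s-2)\,b .
\end{equation}
For $d,M\ge24$, both $V$ and $\Vmar$ are within absolute constant factors of $dMs\log(eM/s)$. If $s\to\infty$ and $s=o(\min(d,M))$, both are equal to $(1+o(1))\,dM\log_2\binom Ms$.
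\end{theorem}

The proof is in Appendix \ref{appmain}. The margin comes from two additional atoms which are nearly equal, so that a very small signal decides which one receives a large coefficient. Without a sparsity constraint and for $M\ge2d$, the theorem gives a VC dimension of order $d^2M\log(M/d)$. The construction without these two atoms only reads $D\alpha^1$. The law (\ref{law}) therefore also holds for linear classifiers of the reconstruction $D\alpha^1$, the second output considered by \citet{zarka}.

One may suspect that this large capacity is due to highly correlated atoms. In high dimension it is not. It persists under the coherence condition used to analyze ISTC.

\begin{theorem}
\label{thinc}
If $s\to\infty$, $s=o(M)$ and $s^3\log M=o(d)$, then
\[
\Vinc=(1+o(1))\,dM\log_2\binom Ms .
\]
There is also an absolute constant $C$ such that $\Vinc\ge C^{-1}dMs\log d$ whenever $Cs^2\log M\le d\le M$.
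\end{theorem}

The proof is in Appendix \ref{appinc}. The second bound has the order of (\ref{upper}) when $M$ is polynomial in $d$. Its range of sparsity is optimal up to a logarithm for redundant dictionaries. Indeed, if $M\ge2d$ then $\mu(D)^2\ge1/(2d)$ \citep{welch}, so $s\mu(D)<1/2$ forces $s^2<d/2$.

In these regimes, neither a margin nor incoherence reduces the capacity. Their combination does.

\begin{proposition}
\label{propboth}
If $X$ is shattered by $s$-sparse codes with a margin $0<\eta\le1$, using dictionaries such that $s\mu(D)<1/2$, then $|X|=O(dM\log(s/\eta))$.
\end{proposition}

Appendix \ref{appboth} proves it with a covering argument of the kind used by \citet{mehta} and \citet{sulam}. Theorems \ref{thmain} and \ref{thinc} show that such a bound fails if either of the two hypotheses is removed.

The lower bounds have the usual limitation of digit extraction. They use real weights over a very wide range of scales, whereas $P$ weights stored on $p$ bits cannot shatter more than $pP$ points. The shattered vectors are also constructed for this purpose, and we do not claim that they are scattering coefficients of images.

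\section{Capacity of Homotopy Networks}
\label{secistc}

In practice the exact code is replaced by the output of the network (\ref{istc}). We now measure the contributions of its depth and of its auxiliary matrix, and then evaluate the bounds at the size used for ImageNet.

\subsection{Depth and Auxiliary Matrix}

Decreasing thresholds act as a clock. In the dictionary (\ref{atom}), stage $j$ remains silent until the threshold has fallen to $\la_j$. A network which repeats one symmetric matrix can thus apply a different layer at each iteration.

\begin{proposition}
\label{propclock}
Consider a ReLU cascade with $N$ stages and an input $z$. Let $\la_1>\dots>\la_N>0$, $p_m=1$ and $W=D$. For $\ep$ sufficiently small, the iterate $\alpha_n$ computed from $\beta(z)$ vanishes on all stages $j>n$. For $m\in I_n$ we have $\lim_{\ep\to0}\ep^{-2n}\alpha_n(m)=\rho(g_m)$.
\end{proposition}

Each iteration can then extract about $\log_2M$ digits. If $W$ is free, a second table of numbers can be stored in the same coordinates as the first.

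\begin{theorem}
\label{thistc}
Let $N\ge3$ and $b\ge1$ be integers, $P_1=dM+M+N+1$, $P_2=P_1+dM$ and $a=\log_2(8eN(N+1)M)$. Then
\begin{align*}
(d-3N-2)\,(M-N2^{b+2})\,(N-1)\,b&\le\Vtied\le(N+1)\,P_1\,\Phi(a),\\
2\,(d-3N-4)\,(M-d-N2^{b+2})\,(N-2)\,b&\le\Vaux\le(N+1)\,P_2\,\Phi(a),
\end{align*}
where each lower bound holds if its factors are positive. If $N\to\infty$, $N=o(d)$ and $\log N=o(\log M)$, then
\[
\Vtied=(1+o(1))\,dMN\log_2M .
\]
If moreover $d=o(M)$, then $\Vaux=(2+o(1))\,dMN\log_2M$.
\end{theorem}

The proofs are in Appendices \ref{appclock} and \ref{appistc}. The lower bounds hold for any prescribed strictly decreasing positive thresholds, and the upper bounds allow all thresholds to be learned.

In the regime of (\ref{law}) with $\log s=o(\log M)$, an exact $s$-sparse code thus has the capacity of an ISTC network with $s$ layers and $W=D$. This limits how far the number of layers can be reduced. Let $H$ be the binary entropy function, in bits.

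\begin{corollary}
\label{cordepth}
Suppose that $s\to\infty$, $s=o(d)$, $\log s=o(\log M)$ and $N/s\to\chi<1/2$. Fix $0<\gamma<1/2$ with $H(\gamma)<1-2\chi$. There are sets $X\subset\R^d$, shattered by $s$-sparse codes with $M$ atoms and margin $1/2$, with the following property. For a fraction $1-o(1)$ of the labelings of $X$, every network (\ref{istc}) with $M$ atoms and $N$ layers misclassifies more than $\gamma|X|$ points, whatever its matrices $D,W$, its thresholds and its linear classifier. If $s^3\log M=o(d)$, the margin can be replaced by the condition $s\mu(D)<1/2$ on the shattering dictionaries.
\end{corollary}

The proof is in Appendix \ref{appdepth}. If $N=o(s)$, the training error on these labelings tends to that of a random guess. The incoherent case does not contradict exponential convergence results, because its labels are carried by extremely small coefficients.

\subsection{Bounds at the ImageNet Size}

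The ImageNet network of \citet{zarka} has $d=256$, $M=2048$ and $N=12$. About $4\%$ of its coefficients are non-zero, which corresponds to $s=82$. Table \ref{tab} evaluates our bounds for these values. The dictionary has about $5\cdot10^5$ entries and shatters more than $40$ points per entry. At this size the three intervals overlap, so the bounds do not rank the three models or explain their measured accuracies.

\begin{table}[h]
\caption{Bounds on the VC dimension for $d=256$ and $M=2048$. From left to right, the lower bounds use $b=3$ with $35$ active atoms, $b=4$, and $b=3$.}
\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & Exact code & ISTC, $W=D$ & ISTC, $W$ free\\
 & $s=82$ & $N=12$ & $N=12$\\
\hline
Lower bound & $2.2\cdot10^7$ & $1.2\cdot10^7$ & $1.8\cdot10^7$\\
\hline
Upper bound & $2.8\cdot10^8$ & $2.0\cdot10^8$ & $3.9\cdot10^8$\\
\hline
\end{tabular}
\end{center}
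\end{table}

\section{Conclusion}

A single $\lone$ code can perform a deep computation, in which each active atom is a stage. With real weights, and for $s$ large but small relative to $d$ and $M$, each dictionary entry holds asymptotically $\log_2\binom Ms$ labels. A margin alone does not reduce this number, and in high dimension neither does incoherence alone.

Two questions remain open. When $s$ is proportional to $d$, we obtain the order of the capacity but not its constant. For incoherent dictionaries, we do not know whether the constant remains $1$ when $d$ is between $s^2\log M$ and $s^3\log M$.

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{propcode}}
\label{appcode}

For $\alpha\ge0$ with support $S$, let $h_m=D_m^t(\beta-D\alpha)-\la_*$. For any $\alpha'\ge0$,
\begin{equation}
\label{expand}
\LL(\alpha')-\LL(\alpha)=-h^t(\alpha'-\alpha)+\frac12\|D(\alpha'-\alpha)\|^2 .
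\end{equation}
Hence $\alpha$ is a minimizer if and only if $h_m=0$ on $S$ and $h_m\le0$ elsewhere. We call it \emph{non-degenerate} if these inequalities are strict and the atoms of $S$ are linearly independent. By (\ref{expand}), a non-degenerate minimizer is the only minimizer. We are going to construct one.

For $m\in I_j$, definitions (\ref{atom}) and (\ref{input}) give
\begin{align}
D_m^t\beta(z)&=\la_j+\ep^{2j}p_m(A_m^tz_j-\theta_m)-\ep^{2j+2}p_m^{-1}B_m^tz_{j+1},\label{corr}\\
D_m^tD_{m'}&=-\ep^2\,\frac{p_m}{p_{m'}}\,A_m^tB_{m'}\quad\mbox{for }m'\in I_{j-1}.\label{gram}
\end{align}
Atoms whose stages differ by two or more are orthogonal. Within a stage, $D_m^tD_{m'}$ tends to $\Gamma_{m,m'}$ as $\ep\to0$.

Let $S=\{m_1,\dots,m_J\}$. Its atoms are independent, because their components $r_mv_m$ lie in different spaces $E_j$. We look for $\alpha$ supported on $S$, of the form $\alpha(m_j)=\ep^{2j}p_{m_j}u_j$. For any $m\in I_j$, (\ref{corr}) and (\ref{gram}) yield
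\begin{align}
\frac{h_m}{\ep^{2j}p_m}={}&A_m^t\big(z_j+u_{j-1}B_{m_{j-1}}\big)-\theta_m-\frac{p_{m_j}}{p_m}\,D_m^tD_{m_j}\,u_j\nonumber\\
&-\frac{\ep^2}{p_m^2}\,B_m^t\big(z_{j+1}-\ep^2p_{m_{j+1}}^2u_{j+1}A_{m_{j+1}}\big),\label{scaled}
\end{align}
where the terms in $u_0$ and $u_{J+1}$ are omitted.

Fix $R$. The equations $h_{m_j}=0$ form a linear system in $u_1,\dots,u_J$. After the scaling (\ref{scaled}), its coefficients converge as $\ep\to0$, and the limit system is
\[
u_j=A_{m_j}^t\big(z_j+u_{j-1}B_{m_{j-1}}\big)-\theta_{m_j}.
\]
It is triangular and invertible, with solution $u_j=g_{m_j}>0$. For small $\ep$, the system thus has a positive solution, which converges to these values.

For $m\in I_j$ with $m\ne m_j$, the right side of (\ref{scaled}) then converges to
\[
g_m-R^{\,m_j-m}\,\Gamma_{m,m_j}\,g_{m_j}.
\]
If $m>m_j$, this limit is negative because $g_m\le0$. If $m<m_j$, it is negative for $R$ large, because $g$ and $\Gamma$ do not depend on $R$. For such an $R$ and all small $\ep$, the vector $\alpha$ is a non-degenerate minimizer. Finally
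\[
f^t(\beta(z)-D\alpha)=\ep^{2J+1}(z_{J+1}+u_JB_{m_J}),
\]
which proves (\ref{readout}).

\subsection{Proof of Theorem \ref{thmain}}
\label{appmain}

\paragraph{Upper bound}
We use the following form of Warren's bound \citep{bmm}. For $Q\ge P$ polynomials of degree at most $\Delta$ in $P$ real variables, the set of polynomials that are strictly positive at a point takes at most
\begin{equation}
\label{warren}
2\,(2eQ\Delta/P)^P\le(4eQ\Delta/P)^P
\end{equation}
values as the point ranges over $\R^P$. We also use the implication
\begin{equation}
\label{solve}
a\ge2~\mbox{ and }~x\le a+\log_2x\quad\Longrightarrow\quad x\le\Phi(a).
\end{equation}
Indeed $\log_2x\le x/2$ for $x\ge4$, so $x\le2a$ in all cases, and we insert this bound in the logarithm.

Suppose that a minimizer $\alpha^1$ with support $S$ is unique. The submatrix $D_S$ is then injective. Otherwise $\LL$ would be affine near $\alpha^1$ along a kernel direction supported on $S$, and hence constant along it.

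The parameters $(D,\la_*,c,\tau)$ range over a subset of $\R^P$ with $P=(d+1)M+2$. Let $X$ be shattered. We may assume that $|X|\ge P$. For each $\beta\in X$ and each $S$ with $|S|\le s$, put
\[
\delta_S=\det(D_S^tD_S),\qquad q_S={\rm adj}(D_S^tD_S)\,(D_S^t\beta-\la_*),
\]
where $\la_*$ is subtracted from each coordinate and $\delta_\emptyset=1$. Consider the $M+2$ polynomials
\[
\delta_S,\qquad q_S(m)~~(m\in S),\qquad\delta_S(D_m^t\beta-\la_*)-D_m^tD_Sq_S~~(m\notin S),\qquad c_S^tq_S-\tau\delta_S .
\]
Their degrees are at most $2s+1$. When the code of $\beta$ is unique and $s$-sparse, its support is the only set $S$ for which the polynomials of the first two kinds are positive and those of the third kind are not. The code is then $q_S/\delta_S$ on $S$, and the last polynomial gives the label.

There are at most $(eM/s)^s$ sets $S$, so (\ref{warren}) gives
\[
2^{|X|}\le\Big(4e\,\frac{|X|}{P}\,(M+2)(2s+1)\Big(\frac{eM}{s}\Big)^s\Big)^P .
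\]
Applying (\ref{solve}) to $x=|X|/P$ proves (\ref{upper}).

\paragraph{Lower bound with a margin}
We use the construction of Section \ref{seccasc} with $J=s-1$, with lines $E_j$, and with
\[
d_0=d-3s,\qquad M_0=M-2-(s-2)(2^{b+1}-1)\ge M-s\,2^{b+1}.
\]
By (\ref{count}), it occupies $d-1$ dimensions and $M-2$ atoms. It has $d_0M_0((s-2)b+1)$ inputs. For each labeling, each input $\beta$ has a non-degenerate code $\alpha$, whose support $S$ has size $s-1$. Its label $\sigma$ is the sign of $f^t(\beta-D\alpha)\ne0$.

Let $e_0$ be a unit vector in the remaining dimension. For a large $T$ and a small $\omega>0$, we add two atoms and modify the inputs:
\[
D_\pm=\sqrt{1-\omega^2}\,e_0\pm\omega f,\qquad\beta'=\beta+\kappa\,e_0~~\mbox{with}~~\kappa=\sqrt{T^2-\|\beta\|^2}>\la_* .
\]
Solve the equations $h_m=0$ for $\beta'$ on the atoms of $S$ and the atom $D_\sigma$. At $\omega=0$ this system is invertible, with solution $(\alpha,\kappa-\la_*)$. For small $\omega$, its solution $\alpha'$ is therefore positive, and the old atoms outside $S$ still have $h_m<0$. The new residual $\xi$ also satisfies $\sigma f^t\xi>0$. Since $D_\sigma^t\xi=\la_*$, the other new atom satisfies
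\[
D_{-\sigma}^t\xi-\la_*=(D_{-\sigma}-D_\sigma)^t\xi=-2\omega\,\sigma f^t\xi<0 .
\]
So $\alpha'$ is a non-degenerate code of $\beta'$, with $s$ non-zero coefficients.

Dividing $\beta'$ and $\la_*$ by $T$ gives unit inputs and divides the codes by $T$. Let $c$ be equal to $\pm1/\sqrt2$ on $D_\pm$ and to $0$ elsewhere, and let $\tau=0$. As $\omega\to0$, the margin of an input tends to $(\kappa-\la_*)/(\sqrt2\,T)$, which exceeds $1/2$ for $T$ large. We choose $T$ and then $\omega$ in common for the finitely many inputs and labelings. This proves (\ref{lower}).

\paragraph{Order of magnitude and asymptotics}
The function $s\log(eM/s)$ increases on $[1,M]$, so it is at least $\log M$. The bound (\ref{upper}) is thus $O(dMs\log(eM/s))$. Conversely, if $d,M\ge24$, set
\[
s'=\min(s,\lfloor d/6\rfloor,\lfloor M/8\rfloor)\ge\max(3,s/16),\qquad b=\lfloor\log_2(M/(4s'))\rfloor\ge1 .
\]
Since $\Vmar$ does not decrease with $s$, (\ref{lower}) gives $\Vmar\ge dMs'b/12$, which has the same order.

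Suppose now that $s\to\infty$ and $s=o(\min(d,M))$. Then $\log_2\binom Ms\sim s\log_2(M/s)$. We also have $\log M=o(s\log(M/s))$, as one sees by separating the cases $s\le\sqrt M$ and $s>\sqrt M$. The upper bound (\ref{upper}) is therefore equivalent to $dM\log_2\binom Ms$. So is the lower bound (\ref{lower}) for
\begin{equation}
\label{choiceb}
b=\big\lfloor\log_2(M/s)-\log_2\log_2(M/s)\big\rfloor,
\end{equation}
because $b\sim\log_2(M/s)$ and $s\,2^{b+1}=o(M)$.

\subsection{Proof of Theorem \ref{thinc}}
\label{appinc}

We use the construction of Section \ref{seccasc} with $J=s$ and $\nu^2=1/(4s)$. Suppose that $|v_m^tv_{m'}|\le\nu^2$ for distinct units of the same stage. Then
\[
0<\nu^4\le\Gamma_{m,m'}\le2\nu^2-\nu^4<\frac1{2s}.
\]
Condition (\ref{gamma}) holds. Correlations between different stages tend to $0$ with $\ep$, so $s\mu(D)<1/2$ for $\ep$ small.

There are $M$ such vectors in dimension $r=\lceil64s^2\ln M\rceil$. Indeed, draw them independently and uniformly in $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, some pair violates the condition with probability less than $M^2e^{-r\nu^4/2}\le1$.

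For the first claim, take $\dim E_j=r$ for all $j$, and $b$ as in (\ref{choiceb}). Since $sr=o(d)$, (\ref{count}) gives $d_0\sim d$ and $M_0\sim M$. The number of shattered points is equivalent to $dMs\log_2(M/s)$. The upper bound follows from $\Vinc\le V$.

For the second claim, take $\dim E_1=r$, and let $b$ be the largest integer such that $2^{b+1}\le d/(4s)$. In each stage $j\ge2$, choose orthonormal vectors $v_m$. These stages use at most $d/4$ atoms, and their spaces $E_j$ use at most $d/4$ dimensions. If $C$ is large enough, then (\ref{count}) gives $d_0\ge d/2$ and $M_0\ge M/2$. Moreover $d$ is large and $s\le\sqrt d$, so $b\ge\frac12\log_2d-4\ge\frac14\log_2d$. We shatter at least $dM(s-1)(\log_2d)/16$ points.

\subsection{Proof of Proposition \ref{propboth}}
\label{appboth}

The inputs have unit norm, so all codes vanish if $\la_*\ge1$. We may thus assume that $\la_*\le1$. By Gershgorin's theorem, $\|Dv\|^2\ge\|v\|^2/2$ if $v$ is $s$-sparse, and $\|Dv\|^2\ge\|v\|^2/(2s)$ if $v$ is $2s$-sparse.

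A code $\alpha$ satisfies $\LL(\alpha)\le\LL(0)$ and $(D\alpha)^t(\beta-D\alpha)=\la_*\|\alpha\|_1\ge0$. Hence $\|\beta-D\alpha\|\le1$ and $\|D\alpha\|\le1$. It follows that $\|\alpha\|\le\sqrt2$ and $\|\alpha\|_1\le\sqrt{2s}$. We may therefore also assume that $|\tau|\le3$.

Consider two of the shattering parameter sets, and suppose that their corresponding atoms and their values of $\la_*$, $c$ and $\tau$ are all within a distance $\delta\le1$. Let $\alpha,\alpha'$ be their codes for some $\beta\in X$, and $\LL,\LL'$ their objectives. At both $\alpha$ and $\alpha'$, the bounds above give
\[
|\LL-\LL'|\le2\sqrt{2s}\,\delta+s\delta^2\le4s\delta .
\]
Using (\ref{expand}) and $\LL'(\alpha')\le\LL'(\alpha)$, we obtain
\[
\frac{\|\alpha'-\alpha\|^2}{4s}\le\frac12\|D(\alpha'-\alpha)\|^2\le\LL(\alpha')-\LL(\alpha)\le8s\delta .
\]
The two classification scores differ by at most $\sqrt{32\delta}\,s+(\sqrt2+1)\delta\le9s\sqrt\delta$. For $\delta=(\eta/(9s))^2$, the two parameter sets thus produce the same labeling.

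The parameters lie in a product of balls of radius at most $3$, with total dimension $P=(d+1)M+2$. It can be divided into $(C/\delta)^P$ products of sets of diameter at most $\delta$, for an absolute constant $C$. Hence $2^{|X|}\le(C/\delta)^P$, which proves the proposition.

\subsection{Proof of Proposition \ref{propclock}}
\label{appclock}

We argue by induction on $n$, starting from $\alpha_0=0$. Let $m\in I_j$ with $j\ge n$. Since $\alpha_{n-1}$ is supported on the first $n-1$ stages,
\begin{equation}
\label{clock}
\alpha_n(m)=\rho\Big(W_m^t\beta(z)-\la_n-\sum_{m'\in I_1\cup\dots\cup I_{n-1}}W_m^tD_{m'}\,\alpha_{n-1}(m')\Big).
\end{equation}
If $j>n$, all inner products in the sum vanish. By (\ref{corr}), the argument of $\rho$ tends to $\la_j-\la_n<0$, so $\alpha_n(m)=0$ for $\ep$ small.

If $j=n$, only $I_{n-1}$ contributes to the sum. By (\ref{corr}) and (\ref{gram}), the argument of $\rho$ divided by $\ep^{2n}$ is
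\[
A_m^t\Big(z_n+\sum_{m'\in I_{n-1}}\ep^{-2(n-1)}\alpha_{n-1}(m')\,B_{m'}\Big)-\theta_m-\ep^2B_m^tz_{n+1}.
\]
It tends to $g_m$ by the induction hypothesis. We conclude because $\rho$ is continuous and positively homogeneous.

\subsection{Proof of Theorem \ref{thistc}}
\label{appistc}

\paragraph{Upper bounds}
We follow the layer by layer argument of \citet{bmm}. The matrices, the $N$ thresholds and the classifier make up $P$ variables, with $P=P_1$ if $W=D$ and $P=P_2$ otherwise. Let $|X|\ge P$.

Fix which coefficients are positive in the first $n-1$ layers, for all inputs in $X$. The $M|X|$ arguments of $\rho$ in layer $n$ are then polynomials of degree at most $2n-1$ in the variables. After layer $N$, the $|X|$ scores are polynomials of degree at most $2N$. Applying (\ref{warren}) at each of these $N+1$ steps bounds the number $\Pi(X)$ of realized labelings:
\begin{equation}
\label{growth}
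\log_2\Pi(X)\le(N+1)\,P\,\log_2\big(8eNM|X|/P\big).
\end{equation}
If $X$ is shattered, the left side is $|X|$. The upper bounds follow from (\ref{solve}) with $x=|X|/((N+1)P)$.

\paragraph{Lower bound for $W=D$}
We convert the cascade of Section \ref{seccasc}, with $J=N$, into a ReLU cascade. The first stage (\ref{memory}) needs no change, since only one $g_m$ is positive.

A stage (\ref{shift}) computes a function of $z_j+x_{j-1}$ which has $2^{b+1}-1$ affine pieces and is the identity on $(0,1)$. Over all inputs and labelings, it is evaluated at finitely many points, none of which is an endpoint of a piece. Extend it by $0$ to the left of $0$, and replace each jump by a ramp that avoids these points. The result is continuous and piecewise affine, with fewer than $2^{b+2}$ breakpoints $\theta_m$. It can be written $\sum_mB_m\,\rho(\,\cdot-\theta_m)$, which is a ReLU stage.

By Proposition \ref{propclock}, $\ep^{-2N}\sum_{m\in I_N}B_m\alpha_N(m)-1/2$ converges to the output of the cascade. For a common small $\ep$, it has the required sign for all inputs and labelings. With lines $E_j$, we have $d_0=d-3N-2$ and $M_0\ge M-N2^{b+2}$. This gives the first lower bound.

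\paragraph{Lower bound for a free $W$}
We store two tables $a_l(i)$ and $\tilde a_l(i)$ in $(0,1)$, each with $K=(N-2)b+1$ labels per entry. The first stage is (\ref{memory}), except that it writes $B_m=(\tilde a_m,0,0,1)$ in $F_2=\R^{d_0}\times\R^3$. The second stage has $d_0$ gates and one relay, which all write $B=1$ in $F_3=\R$:
\[
\mbox{gate }i':~~A=(\one_{i'},2i',-1,0),~~\theta=i'^2;\qquad\quad\mbox{relay}:~~A=(0,0,0,1),~~\theta=0 .
\]

To read $a_l(i)$, we use $z_1=(\one_i,l,l^2)$ and $z_2=0$. Then $x_1=a_l(i)B_l$. Gate $i'$ has $g=a_l(i)\,\tilde a_l(i')-i'^2<0$, and the relay gives $x_2=a_l(i)$.

To read $\tilde a_l(i)$, we use $z_1=(0,l,l^2-1)$ and $z_2=(0,i,i^2,-1)$. The first stage has $g_m=1-(m-l)^2$, so $x_1=B_l$. The relay has $g=0$, and gate $i'$ has $g=\tilde a_l(i')-(i-i')^2$. Hence $x_2=\tilde a_l(i)$.

The stages $3,\dots,N$ shift the digits as before. We define $D_m$ by deleting the term in $A_m$ from (\ref{atom}), and $W_m$ by deleting the term in $B_m$. The coefficient of $v_m$ in $D_m$ is chosen so that $\|D_m\|=1$, and then the one in $W_m$ so that $W_m^tD_m=1$.

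It remains to place the two tables in the same coordinates. We identify $(\xi,0,0)\in F_1$ with $(-\xi,0,0,0)\in F_2$ for all $\xi\in\R^{d_0}$. The total dimension becomes $d_0+3N+4$. We check the quantities that appear in (\ref{clock}).
\begin{itemize}
\item Let $m\in I_j$, and let $m'$ be in an earlier stage. The spaces $F_2,\dots,F_{N+1}$ are still mutually orthogonal. So $W_m^tD_{m'}=-\ep^2A_m^tB_{m'}$ if $m'\in I_{j-1}$, and it is $0$ otherwise.
\item The component of $z_2$ in $\R^{d_0}$ is always zero. Hence $W_m^t\beta(z)=\la_j+\ep^{2j}(A_m^tz_j-\theta_m)$, with one exception. When $a_l(i)$ is read, gate $i$ receives an additional term $-\ep^2$. This gate is already off at iterations $1$ and $2$, and a negative term keeps it off.
\end{itemize}
The induction of Appendix \ref{appclock} therefore applies. We shatter $2d_0M_0K$ points, with $d_0=d-3N-4$ and $M_0\ge M-d-N2^{b+2}$. This gives the second lower bound.

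\paragraph{Asymptotics}
If $\log N=o(\log M)$, then $\Phi(a)\sim\log_2M$. Under the hypotheses of the theorem, we also have $P_1\sim dM$ and $P_2\sim2dM$. Choose $b$ as in (\ref{choiceb}), with $N$ in place of $s$. Then $b\sim\log_2M$ and $N2^{b+2}=o(M)$. The lower and upper bounds on $\Vtied$ are thus equivalent, and so are those on $\Vaux$ if $d=o(M)$.

\subsection{Proof of Corollary \ref{cordepth}}
\label{appdepth}

Let $X$ be a largest shattered set in Theorem \ref{thmain} with margin $1/2$, or in Theorem \ref{thinc} for the incoherent case. Then $|X|\sim dMs\log_2M$. Both $N$ and $|X|/P_2$ are at most $M^{o(1)}$, so (\ref{growth}) gives
\[
\log_2\Pi(X)\le(2\chi+o(1))\,|X| .
\]
A Hamming ball of radius $\gamma|X|$ contains at most $2^{H(\gamma)|X|}$ labelings. The fraction of labelings that some network fits with at most $\gamma|X|$ errors is therefore at most
\[
2^{(2\chi+H(\gamma)-1+o(1))\,|X|},
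\]
which tends to $0$.

\end{document}
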